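# Concave Rules are Robust Optimal Under Strategic Behavior, and $k$ Linear Pieces Lose $\Theta(\log^2 k/k^3)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A published decision rule changes the behavior of the people it evaluates, often through actions its designer did not foresee. Tang, Ho and Liu proposed to judge a rule by its worst case over such actions. They stated that a linear rule is optimal for a single agent, and asked what happens for a distribution of agents.

We show that the linearity statement fails in general, and we solve the problem for arbitrary populations. Some robust optimal rule is always a concave, nondecreasing function of the decision maker's utility. For one agent it is a capped linear function of that utility, given in closed form. For $m$ types, $m$ linear pieces and a cap are sufficient and can be necessary. Our main result is that, over all populations, the best rule with $k$ pieces has worst-case additive loss $\Theta(\log^2k/k^3)$. The same exponent governs computation: an $\varepsilon$-optimal rule can be found in time $\exp(\tilde O(\varepsilon^{-1/3}))$ times a polynomial, and under Gap-ETH the exponent $1/3$ cannot be lowered.

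## 1 Introduction

Grades, credit scores and admission criteria are increasingly made public, and people adapt to them. Most analyses of this adaptation give the designer a complete list of possible responses and their costs. She rarely has one.

Consider a teacher who announces how exam and homework scores will be turned into a grade. She knows roughly what studying costs and achieves, but she cannot list every shortcut a student might find. Her students also differ: effort that takes one student to a perfect exam takes another only halfway. She must post one bounded grading rule for all of them. What shape should it have, and how complicated must it be?

Tang, Ho and Liu (2021) formalized the one-student question using the robustness criterion of Carroll (2015). The decision maker knows a set $\mathcal A$ of actions, and the agent's true set $\mathcal A_a$ may be any superset. Their Theorem 1 states that a rule linear in the features maximizes her worst-case utility.[^1] They leave a distribution of agents as an open direction. Given a distribution $P$ over known sets, that problem is

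$$\max_f\ \mathbb E_{\mathcal A\sim P}\Big[\inf_{\mathcal A_a\supseteq\mathcal A}V_d(f\mid\mathcal A_a)\Big],\tag{1}$$

where $V_d(f\mid \mathcal A_a)$ is her utility when the agent best responds to the rule $f$.

[^1]: Statements and numbering refer to the preprint version of their paper. We have not compared its hypotheses with those of the proceedings version.

**Our contribution** The linearity theorem has to be corrected before it can be extended. With one agent and a linear utility of range one, every linear rule can guarantee $0$ while the optimum is $1/4$ (Section 3.6). We prove the following.

- **Structure (Theorem 1).** Every population has an optimal rule that is concave in the decision maker's utility. Populations with $m$ types need exactly $m$ linear pieces in the worst case. With $k$ pieces the worst-case loss is $\Theta(\log^2k/k^3)$, with no dependence on the numbers of features, types or actions. This is smaller than the $k^{-2}$ error of uniform piecewise linear approximation.
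- **One agent (Theorem 2).** We give the optimal rule and its value explicitly, and show that lotteries and menus cannot improve on it. If the known actions have densities and incentives are useful at all, no linear rule is optimal.
- **Computation (Theorem 3).** Problem (1) is NP-hard. It has an additive approximation scheme whose exponent is optimal, up to logarithmic factors, under Gap-ETH.

### 1.1 Related Work

Strategic responses to decision rules are studied with known costs by Hardt et al. (2016) and Kleinberg and Raghavan (2019). Alon et al. (2020) consider several agents with known actions under one rule. Rosenfeld and Rosenfeld (2023) study classification with an uncertainty set of costs. The closest work is Tang et al. (2021), whose model is the one-type case of ours.

In contract theory, Carroll (2015) proves that linear contracts are robust optimal when the principal pays the agent herself and payments have no upper bound. Lotteries improve her guarantee in that model (Kambhampati, 2023; Peng and Tang, 2024). We borrow Carroll's devices of adding a free action and passing to a supporting line. Concave contracts and concave envelopes appear in Barron et al. (2020), in the supplement to Walton and Carroll (2022), and in Zuo (2026). Kinked contracts arise under other forms of ambiguity in Antić (working paper) and Rosenthal (2025). Our reduction to concave rules adapts these known ideas. To our knowledge, the rate for $k$ pieces and the matching complexity bounds are new. Guruganesh et al. (2021) and Castiglioni et al. (2021) study simple contracts and hardness for populations whose actions are fully known.

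For the $k^{-2}$ rate in uniform approximation of convex functions, see Rote (1992). Our rounding combines stratified sampling (Haber, 1966) with the two-point decomposition used in Skorokhod embedding (Kallenberg, 2002).

## 2 A Model of Robust Decision-making for a Population

Features $\mathbf x$ lie in a compact set $\mathcal X\subseteq\mathbb R^n$. The decision maker's utility $h:\mathcal X\to\mathbb R$ is continuous and nonconstant. We rescale it so that $\min h=0$ and $\max h=1$.

**Action sets and types** An action is a pair $(F,c)\in\Delta(\mathcal X)\times\mathbb R_+$, consisting of a feature distribution and a cost. Action sets are nonempty and compact, with the weak topology on $\Delta(\mathcal X)$. A *type* is a set $\mathcal A$ of actions known to be available. A *population* $P$ is a Borel distribution over types, in the Hausdorff topology.

**Decision rules** A rule is an upper semicontinuous function $f:\mathcal X\to[0,1]$. Tang et al. bound decisions by a constant $\bar C$; we measure decisions and costs in units of $\bar C$. A rule is *linear* if $f(\mathbf x)=\alpha^\top\mathbf x+\beta$.

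**Definition 1** (Concave and $k$-piece rules). Let $\Phi$ be the set of continuous, concave, nondecreasing functions $\phi:[0,1]\to[0,1]$. Let $\Phi_k$ consist of those of the form $\min\{1,\ell_1,\dots,\ell_k\}$, with each $\ell_j$ affine and nondecreasing. The rule $\phi\circ h$ is *concave* if $\phi\in\Phi$, and is a *$k$-piece rule* if $\phi\in\Phi_k$. We call $\phi$ *normalized* if $\phi(0)=0$ and $\phi(1)=1$.

**Robustness** An agent with action set $\mathcal A_a$ maximizes $\mathbb E_F[f]-c$ and breaks ties in the decision maker's favor. Let $V_d(f\mid\mathcal A_a)$ be the resulting value of $\mathbb E_F[h]$. Define

$$V_d(f;\mathcal A)=\inf_{\mathcal A_a\supseteq\mathcal A}V_d(f\mid\mathcal A_a),\qquad W_P(f)=\int V_d(f;\mathcal A)\,dP(\mathcal A),\qquad \mathrm{OPT}(P)=\sup_fW_P(f).$$

The integral may be read as an outer integral, since we only bound its integrand pointwise by measurable functions. A rule attaining $\mathrm{OPT}(P)$ is *robust optimal*.

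## 3 Main Results: Concave Rules are Robust Optimal, and Few Pieces Nearly Suffice

Define the worst-case loss from using $k$ pieces by

$$L_k=\sup_{\mathcal X,h,P}\Big(\mathrm{OPT}(P)-\sup_{\phi\in\Phi_k}W_P(\phi\circ h)\Big).$$

**Theorem 1.**

1. *For every rule there is a concave rule whose guarantee is at least as large for all types simultaneously. Every population has a robust optimal concave rule.*
2. *A population with $m$ types has a robust optimal $m$-piece rule. Conversely, if $\mathcal X=[0,1]$ and $h(x)=x$, every normalized $\phi\in\Phi_m$ is the only robust optimal concave rule for some population with at most $m$ types.*
3. *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge2$,*

$$c_1\frac{\log^2k}{k^3}\ \le\ L_k\ \le\ c_2\frac{\log^2k}{k^3}.$$

We first remove the unknown actions from the objective, then study exact optima, and then bound $L_k$ from both sides. Complete proofs of the lemmas are in the appendices.

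### 3.1 Certifying the worst-case utility

**Definition 2.** An action $(F,c)$ *certifies* $z\in[0,1]$ under $\phi\in\Phi$ if

$$z\le\mathbb E_F[h]\qquad\text{and}\qquad \phi(z)\le\mathbb E_F[\phi(h)]-c.\tag{2}$$

Let $v(\phi;\mathcal A)$ be the largest number certified by an action in $\mathcal A$, or $0$ if there is none. Put $w_P(\phi)=\int v(\phi;\mathcal A)\,dP(\mathcal A)$.

Condition (2) is closed. Hence the largest number exists, and $v$ is jointly upper semicontinuous when $\Phi$ carries the uniform norm. For a rule $f$, define its *envelope*

$$\phi_f(z)=\max\{\mathbb E_G[f]:\ G\in\Delta(\mathcal X),\ \mathbb E_G[h]\le z\}.$$

**Lemma 1.** *For every type $\mathcal A$, rule $f$ and $\phi\in\Phi$:*

*(i) $V_d(\phi\circ h;\mathcal A)\ge v(\phi;\mathcal A)$.*

*(ii) $\phi_f\in\Phi$ and $V_d(f;\mathcal A)\le v(\phi_f;\mathcal A)$.*

*In particular, $\mathrm{OPT}(P)=\sup_{\phi\in\Phi}w_P(\phi)$.*

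*Proof Sketch.* Under a concave rule, Jensen's inequality shows that an action of low value to the decision maker cannot pay the agent much. Conversely, the agent might have free access to the distribution attaining $\phi_f(z)$, so some known action must be at least as attractive. See Appendix A. □

### 3.2 Exact optima

**Lemma 2.** *The function $w_P$ attains its maximum on $\Phi$. If $P$ has $m$ types, some maximizer lies in $\Phi_m$. If $\mathcal X=[0,1]$ and $h(x)=x$, every normalized member of $\Phi_m$ is the unique maximizer for some $P$ with at most $m$ types.*

*Proof Sketch.* Raising $\phi$ away from a certified point preserves the certificate, so one tangent line per type suffices. For the converse we place one type at the right end of each rising segment. See Appendix B. □

### 3.3 Rounding a concave rule to few pieces

**Lemma 3.** *Let $N\ge2$ be an integer, $\zeta=N^{-3}$ and $\lambda=N^{6/N}$. For every $\phi\in\Phi$ there is a random $\tilde\phi\in\Phi_{6N}$, with all slopes in $[\zeta,1/\zeta]$, such that every type $\mathcal A$ satisfies*

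$$\mathbb E\big[v(\tilde\phi;\mathcal A)\big]\ \ge\ v(\phi;\mathcal A)-2\zeta-\frac{(\lambda-1)^2}{N}.$$

*Proof Sketch.* We cut $[0,1]$ into cells of width at most $1/N$ on which the slope varies by a factor of at most $\lambda$. In each cell we independently replace the curvature by two random kinks, without bias. The first-order change in the guarantee then averages to zero. What remains is the product of a value error and a slope error within one cell. See Appendix C. □

Since $\lambda-1=O(\log N/N)$, this loss is $O(\log^2N/N^3)$. The next lemma shows that even the logarithms are necessary, and that giving up concavity does not help.

**Lemma 4.** *Let $\mathcal X=[0,1]$, $h(x)=x$ and $k\ge36$. There is a population with $4k+1$ types, each having one known action, on which every continuous piecewise linear rule with at most $k$ kinks loses $\Omega(\log^2k/k^3)$.*

*Proof Sketch.* We construct a population whose optimal rule has $4k$ geometrically decreasing slopes spanning a factor polynomial in $k$. Relative slope errors are penalized quadratically. A rule with $k$ kinks must use equal slopes on many adjacent cells. See Appendix D. □

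### 3.4 Completing the proof

*Proof of Theorem 1.* By Lemma 1, $V_d(\phi_f\circ h;\mathcal A)\ge V_d(f;\mathcal A)$ for all $\mathcal A$, and every maximizer of $w_P$ gives a robust optimal rule. When $\mathcal X=[0,1]$ and $h(x)=x$, each $\phi\in\Phi$ is its own envelope, so $W_P(\phi)=w_P(\phi)$. Parts 1 and 2 now follow from Lemma 2.

For $k\ge12$, apply Lemma 3 to a maximizer of $w_P$ with $N=\lfloor k/6\rfloor$, and integrate over $P$. Some realization of $\tilde\phi$ does at least as well as the average, which gives the upper bound in part 3. Members of $\Phi_k$ have at most $k$ kinks, so Lemma 4 gives the lower bound for $k\ge36$. Smaller $k$ are absorbed in the constants, because $L_k$ is nonincreasing and at most $1$. □

### 3.5 A single agent

With one type we are in the setting of Tang et al., and the solution is explicit.

**Theorem 2.** *Fix a type $\mathcal A$.*

1. *The optimal guarantee is*

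$$V^*=\max_{(F,c)\in\mathcal A,\ \theta\in[0,1]}\big\{\mathbb E_F[\min\{h,\theta\}]-c\theta\big\}=\max_{(F,c)\in\mathcal A}\int_0^1\big(F(h>t)-c\big)_+dt.\tag{3}$$

   *If $V^*>0$, the rule $\min\{1,h/\theta\}$ is robust optimal for any maximizing $\theta$.*

2. *For every $\delta\in(0,1)$ there is one set $\mathcal A_a\supseteq\mathcal A$ with $V_d(f\mid\mathcal A_a)\le V^*+\delta$ for all rules $f$. Hence lotteries over rules and menus of rules cannot guarantee more than $V^*$.*
3. *Suppose $V^*>V_d(0;\mathcal A)$, and no known action of positive cost puts mass on the relative boundary of $\operatorname{conv}\mathcal X$. Then no linear rule is robust optimal.*
4. *The rule $f=h$ guarantees at least $V^*-1/4$.*

The proof is in Appendix E. Formula (3) says that a cost of $c$ makes the decision maker forfeit the best fraction $c$ of that action's outcomes. Part 4 is what remains of the linearity claim: if $h$ is affine, one linear rule is within $1/4$ of optimal for every type, and hence for every population.

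### 3.6 Illustrating example: Grading a class

Let $\mathcal X=[0,1]^2$ record exam and homework scores, and let $h(\mathbf x)=x_1$. The teacher knows that doing nothing gives $(0,0)$ for free, and that studying gives $(\frac12,\frac12)$ at cost $\frac12$. By (3), the rule $\min\{1,2x_1\}$ is robust optimal and guarantees $1/4$.

A linear rule with values in $[0,1]$ has $\alpha_1\le1$. Suppose the student can copy the homework and reach $(\delta,\frac12)$ for free, where $0<\delta<\frac12$. Studying then raises his grade by at most $\frac12-\delta$, so he does not study. Thus every linear rule guarantees $0$, and part 4 of Theorem 2 is tight. Adding a positive constant to $h$ makes the capped rule eligible in the sense of Tang et al., so this example contradicts their Theorem 1.

Removing the bound on decisions does not restore that theorem for general $h$. Take $\mathcal X=\{0,1,2\}$ and $h=\mathbf 1_{\{1\}}$, with known action $(\delta_1,c)$ and $0<c<1$. The free action $\frac12(\delta_0+\delta_2)$ holds every affine rule to $0$, while $f=h$ guarantees $1-c$.

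The two examples reflect two gaps in their Appendix B. The separating affine function need not respect the bound $\bar C$. Also, a point common to their two convex hulls is represented by two distributions with the same mean, which the argument treats as one.

Finally, consider two cohorts. Two thirds of the class can reach exam score $\frac12$ at cost $\frac29$, and the rest can reach $1$ at cost $\frac19$. By the calculation in Appendix B, the two-piece rule $\min\{\frac43x_1,\ \frac13+\frac23x_1\}$ is robust optimal.

## 4 The Complexity of Finding a Robust Optimal Rule

In this section $\mathcal X$, the population and the known action sets are finite, and all data are listed as rational numbers. For one type, (3) is evaluated by sorting. (The hardness argument of Tang et al. concerns implicitly described actions.) Populations are harder.

The problem Gap-3SAT$(D,\delta)$ takes a 3-CNF formula on $n$ variables, each occurring in at most $D$ clauses. It asks to distinguish satisfiable formulas from those in which every assignment violates at least $\delta n$ clauses. It is NP-hard for some constants $D$ and $\delta>0$ (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). Gap-ETH, in its bounded-occurrence form, asserts that for some such constants it has no $2^{o(n)}$-time algorithm (Dinur, 2016; Manurangsi and Raghavendra, 2017).

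**Theorem 3.** *Consider finding a rule $f$ with $W_P(f)\ge\mathrm{OPT}(P)-\varepsilon$, given $\varepsilon\in(0,\frac12)$ and an instance of length $|I|$.*

1. *This can be done deterministically in time $\exp\big(O(\varepsilon^{-1/3}\log^{5/3}(1/\varepsilon))\big)\cdot\mathrm{poly}(|I|)$.*
2. *Unless $\mathrm P=\mathrm{NP}$, it cannot be done in time $\mathrm{poly}(|I|,1/\varepsilon)$.*
3. *Under Gap-ETH, it cannot be done in time $\exp\big(o(\varepsilon^{-1/3})\big)\cdot\mathrm{poly}(|I|)$.*

*The lower bounds hold with one feature, $h(x)=x$, and at most three known actions per type.*

The algorithm enumerates discretized versions of the rules in Lemma 3. The lower bounds encode a truth assignment in small deviations from the optimal slopes of the construction behind Lemma 4. The proof is in Appendix F.

## 5 Discussions and Future Work

Robustness to unknown actions does favor simple rules. The decision maker should score features by her own utility and then apply a concave curve. A curve with $O(\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon))$ pieces is within $\varepsilon$ of optimal, however diverse the population.

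Several questions remain. Theorem 3 leaves a logarithmic gap in the exponent. Our population results concern one published rule, and the argument against lotteries and menus in Theorem 2 covers only one type. It would also be useful to treat agents who compete for a limited number of favorable decisions.

## References

T. Alon, M. Dobson, A. Procaccia, I. Talgam-Cohen, and J. Tucker-Foltz. Multiagent evaluation mechanisms. *AAAI*, 2020.

N. Antić. Contracting with unknown technologies. Working paper, Northwestern University.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 1998.

D. Barron, G. Georgiadis, and J. Swinkels. Optimal contracts with a risk-taking agent. *Theoretical Economics*, 2020.

G. Carroll. Robustness and linear contracts. *American Economic Review*, 105(2):536–563, 2015.

M. Castiglioni, A. Marchesi, and N. Gatti. Bayesian agency: Linear versus tractable contracts. *EC*, 2021.

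I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.

G. Guruganesh, J. Schneider, and J. Wang. Contracts under moral hazard and adverse selection. *EC*, 2021.

S. Haber. A modified Monte-Carlo quadrature. *Mathematics of Computation*, 1966.

M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. *ITCS*, 2016.

O. Kallenberg. *Foundations of Modern Probability*. Second edition, Springer, 2002.

A. Kambhampati. Randomization is optimal in the robust principal-agent problem. *Journal of Economic Theory*, 2023.

J. Kleinberg and M. Raghavan. How do classifiers induce agents to invest effort strategically? *EC*, 2019.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.

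B. Peng and Z. G. Tang. Optimal robust contract design. arXiv:2406.11528, 2024.

E. Rosenfeld and N. Rosenfeld. One-shot strategic classification under unknown costs. arXiv:2311.02761, 2023.

M. Rosenthal. Simple incentives and diverse beliefs. Manuscript, 2025.

G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.

W. Tang, C.-J. Ho, and Y. Liu. Linear models are robust optimal under strategic behavior. *AISTATS*, PMLR 130:2584–2592, 2021.

D. Walton and G. Carroll. A general framework for robust contracting models. *Econometrica*, 90(5):2129–2159, 2022.

S. Zuo. Distributional robustness of linear contracts. arXiv:2604.24732, 2026.

## A Proof for Lemma 1

(i) Let $(F,c)\in\mathcal A$ certify $z$, and let the agent choose $(G,c')$ from some $\mathcal A_a\supseteq\mathcal A$. By Jensen's inequality and optimality of his choice,

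$$\phi(\mathbb E_G[h])\ \ge\ \mathbb E_G[\phi(h)]-c'\ \ge\ \mathbb E_F[\phi(h)]-c\ \ge\ \phi(z).$$

Suppose $\mathbb E_G[h]<z$. Monotonicity then forces equality throughout, so $(F,c)$ is also a best response. Since $\mathbb E_F[h]\ge z$, this contradicts the tie-breaking rule. Hence $\mathbb E_G[h]\ge z$. If nothing is certified, the claim follows from $h\ge0$.

(ii) The maximum defining $\phi_f$ is attained, because $G\mapsto\mathbb E_G[f]$ is upper semicontinuous on a nonempty compact set. The function $\phi_f$ is nondecreasing, and mixing distributions shows it is concave. It is therefore continuous on $(0,1]$. Compactness makes it upper semicontinuous, and hence continuous, at $0$. Point masses give $f\le\phi_f\circ h$.

Assume $z=V_d(f;\mathcal A)>0$, and let $(F,c)$ be the agent's choice when $\mathcal A_a=\mathcal A$. Then $\mathbb E_F[h]\ge z$. For $0\le z'<z$, let $G$ attain $\phi_f(z')$. If $\phi_f(z')>\mathbb E_F[f]-c$, the agent would choose $(G,0)$ from $\mathcal A\cup\{(G,0)\}$, giving the decision maker at most $z'<z$. This is impossible. Letting $z'\uparrow z$ gives

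$$\phi_f(z)\ \le\ \mathbb E_F[f]-c\ \le\ \mathbb E_F[\phi_f(h)]-c.\tag{4}$$

Thus $(F,c)$ certifies $z$ under $\phi_f$. □

## B Proof for Lemma 2

**Existence.** Let $(\phi_j)$ be a maximizing sequence. Each $\phi_j$ is $1/\delta$-Lipschitz on $[\delta,1]$. After passing to a subsequence, $\phi_j$ converges uniformly on every such interval to a function $\phi$. Setting $\phi(0)=\phi(0+)$ gives $\phi\in\Phi$. On $[0,\delta]$ we have $\phi_j-\phi\le\phi_j(\delta)-\phi(0)$. Letting $j\to\infty$ and then $\delta\to0$ shows that $\sup_{[0,1]}(\phi_j-\phi)_+\to0$.

Fix $\mathcal A$ with $z=\limsup_jv(\phi_j;\mathcal A)>0$. Along a subsequence, actions $(F_j,c_j)\to(F,c)\in\mathcal A$ certify numbers $z_j\to z$ under $\phi_j$. Then $z\le\mathbb E_F[h]$, and

$$\phi(z)=\lim_j\phi_j(z_j)\le\limsup_j\big(\mathbb E_{F_j}[\phi_j(h)]-c_j\big)\le\mathbb E_F[\phi(h)]-c.$$

So $v(\phi;\mathcal A)\ge z$. The reverse Fatou lemma gives $w_P(\phi)\ge\limsup_jw_P(\phi_j)$.

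**Sufficiency of $m$ pieces.** Let $\phi$ be a maximizer and put $z_i=v(\phi;\mathcal A_i)$. If $z_i>0$, let $\ell_i$ be the supporting line of $\phi$ at $z_i$ whose slope is the left derivative. Otherwise let $\ell_i\equiv1$. The function $\min\{1,\ell_1,\dots,\ell_m\}$ is at least $\phi$ and equals $\phi$ at each positive $z_i$. It therefore preserves their certificates.

**Uniqueness.** Let $\phi^*\in\Phi_m$ be normalized. It has $r\le m$ strictly rising segments, with endpoints $0=y_0<\dots<y_r\le1$. Write

$$\Delta_i=y_i-y_{i-1},\qquad d_i=\phi^*(y_i)-\phi^*(y_{i-1}),$$

so that $\sum_id_i=1$. Give type $\mathcal A_i=\{(\delta_{y_i},d_i/3)\}$ weight proportional to $d_i/\Delta_i$.

For $\phi\in\Phi$, define $t_i$ by $\phi(y_i)-\phi(y_{i-1})=t_id_i$, and let $\rho_i=y_i-v(\phi;\mathcal A_i)$. Maximizing $w_P$ means minimizing $\sum_id_i\rho_i/\Delta_i$. If $\rho_i<\Delta_i$, then (2) and concavity give

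$$d_i/3\le\phi(y_i)-\phi(y_i-\rho_i)\le\rho_it_id_i/\Delta_i.\tag{5}$$

In all cases, therefore, $3\rho_i/\Delta_i\ge\min\{1/t_i,3\}\ge2-t_i$. The last inequality is strict unless $t_i=1$. Since $\sum_it_id_i\le1$, we obtain $\sum_id_i\rho_i/\Delta_i\ge1/3$, and $\phi^*$ attains this value.

Equality forces $t_i=1$ and $\rho_i=\Delta_i/3$ for every $i$. Then $\phi$ agrees with $\phi^*$ at all the $y_i$ and on $[y_r,1]$. By (5), $\phi$ meets its chord at an interior point of each segment, so it is affine there. Thus $\phi=\phi^*$. □

## C Proof for Lemma 3

The construction below depends only on $\phi$. To analyze it, fix a type $\mathcal A$. We may assume $z_0=v(\phi;\mathcal A)>2\zeta$. Let $(F,c)\in\mathcal A$ certify $z_0$.

**Step 1: bounding the slopes.** Let $\phi_1$ equal $\phi$ on $[\zeta,1]$, and on $[0,\zeta]$ let it follow a supporting line of $\phi$ at $\zeta$. Then $\phi_1\in\Phi$, $\phi_1\ge\phi$, and its slopes are at most $1/\zeta$. The action still certifies $z_0$ under $\phi_1$. Put

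$$\psi(y)=(1-\zeta)\phi_1(y)+\zeta y.$$

The slopes of $\psi$ lie in $[\zeta,1/\zeta]$. If $s$ is the left derivative of $\phi_1$ at $z_0$, then

$$c\le\mathbb E_F[\phi_1(h)]-\phi_1(z_0)\le\min\{1,s\}\le(1-\zeta)s+\zeta.$$

By concavity, $\psi(z_0)-\psi(z_0-\zeta)\ge\zeta c$. Both parts of (2) together give $\mathbb E_F[\psi(h)]-\psi(z_0)\ge(1-\zeta)c$. Adding these shows that $(F,c)$ certifies $z=z_0-\zeta$ under $\psi$.

**Step 2: unbiased rounding.** For $1\le j<N$, cut $[0,1]$ at $j/N$, and also at a point where the slope of $\psi$ passes the level $\zeta\lambda^j$, if there is one. Since $\zeta\lambda^N=1/\zeta$, this gives at most $2N$ cells. Each cell $J$ has width at most $1/N$, and its interior slopes lie in an interval $[s_J,\lambda s_J]$ with $s_J>0$.

On a cell $J=[a,b]$, write

$$\psi(y)=\psi(a)+\psi'(a+)(y-a)-M\int(y-\theta)_+\,d\mu(\theta),\tag{6}$$

where $M\ge0$ and $\mu$ is a probability measure on $(a,b)$. Let $\bar\theta$ be the mean of $\mu$, and let $\kappa=\int(\theta-\bar\theta)_+d\mu=\int(\bar\theta-\theta)_+d\mu$.

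Define a random measure $\tilde\mu$ as follows. With probability $\mu(\{\bar\theta\})$ it is $\delta_{\bar\theta}$. The remaining probability is spread over pairs $\alpha<\bar\theta<\beta$ according to

$$\kappa^{-1}(\beta-\alpha)\,\mu(d\alpha)\,\mu(d\beta),$$

which has total mass $1-\mu(\{\bar\theta\})$. For such a pair, $\tilde\mu$ puts mass $(\beta-\bar\theta)/(\beta-\alpha)$ on $\alpha$ and the rest on $\beta$. Then $\tilde\mu$ always has mean $\bar\theta$, and integrating out the other point shows $\mathbb E[\tilde\mu]=\mu$.

Obtain $\tilde\phi$ by substituting $\tilde\mu$ for $\mu$ in (6), independently across cells. Mass and mean are preserved, so the values and one-sided slopes at cell endpoints do not change. Thus $\tilde\phi$ is concave and strictly increasing, belongs to $\Phi_{6N}$, and has slopes in $[\zeta,1/\zeta]$.

The error $e=\tilde\phi-\psi$ vanishes at cell endpoints, and its slope on $J$ is at most $(\lambda-1)s_J$ in absolute value. Hence

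$$\mathbb E[e(y)]=0,\qquad |e(y)|\le\frac{(\lambda-1)s_J}{2N}\qquad(y\in J).\tag{7}$$

**Step 3: the loss.** Let $\tilde z=v(\tilde\phi;\mathcal A)$ and $u=\mathbb E_F[\tilde\phi(h)]-c$. We claim $\tilde\phi(\tilde z)\ge u$. This is immediate if $u\le\tilde\phi(0)$. Otherwise Jensen's inequality gives $\tilde\phi^{-1}(u)\le\mathbb E_F[h]$, so $\tilde\phi^{-1}(u)$ is certified.

Let $J=[a,b]$ be the cell with $a<z\le b$, and let $\tilde s\in[s_J,\lambda s_J]$ be the left derivative of $\tilde\phi$ at $z$. Concavity and the certificate from Step 1 give

$$\tilde s\,(\tilde z-z)\ \ge\ \tilde\phi(\tilde z)-\tilde\phi(z)\ \ge\ \mathbb E_F[e(h)]-e(z).\tag{8}$$

If $y\notin J$, then $e(y)$ is independent of $\tilde s$, so $\mathbb E[e(y)/\tilde s]=0$. If $y\in J$, then (7) gives

$$\Big|\mathbb E\Big[\frac{e(y)}{\tilde s}\Big]\Big|=\Big|\mathbb E\Big[e(y)\Big(\frac1{\tilde s}-\frac1{s_J}\Big)\Big]\Big|\le\frac{(\lambda-1)^2}{2N}.$$

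Divide (8) by $\tilde s$, take expectations and apply Fubini's theorem. This yields $\mathbb E[\tilde z]\ge z-(\lambda-1)^2/N$. □

## D Proof for Lemma 4

We first build a population that penalizes deviations from prescribed slopes. It is used again in Appendix F.

**Grid functions.** Fix an even integer $m$, and numbers $\gamma\in(0,\frac1{12}]$ and $\eta\in(0,1]$. Put

$$\Delta=\frac1{2m},\qquad y_i=\frac12+i\Delta\quad(0\le i\le m),\qquad\tau_i=\gamma(1+\eta)^{-i}\quad(1\le i\le m),$$

and assume $m\tau_m\ge1$. All known actions will be supported on the grid $\{0,y_0,\dots,y_m\}$.

For such actions, two operations preserve every certificate. The first replaces $\phi\in\Phi$ by its linear interpolant on the grid, which is no larger and agrees with $\phi$ on the grid. The second replaces $\phi$ by $(\phi-\phi(0))/(\phi(1)-\phi(0))$, or by the identity if $\phi$ is constant.

The functions that result from both operations correspond exactly to vectors $\sigma$ with $1\ge\sigma_1\ge\dots\ge\sigma_m\ge0$. The slope is $1/B$ on $[0,\frac12]$ and $\sigma_i/B$ on $[y_{i-1},y_i]$, where

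$$B=\tfrac12+\Delta\sum_i\sigma_i\in[\tfrac12,1].$$

Let $B^*$ be the value of $B$ at $\sigma=\tau$, and write

$$b=B/B^*\le2,\qquad t_i=\sigma_i/\tau_i,\qquad x_i=t_i-1.$$

**Price actions.** Let $p\in[-\frac14,\frac14]^m$ be nondecreasing. Define $a(p)$ to be the action of cost $\frac14$ whose distribution on the grid satisfies $F(y\ge y_0)=\frac12$ and $F(y\ge y_i)=\frac14-p_i$ for $i\ge1$. Then

$$B\big(\mathbb E_F[\phi]-\tfrac14\big)=\tfrac14+\Delta\sum_i\sigma_i(\tfrac14-p_i)-\tfrac B4=\tfrac18-\Delta\langle p,\sigma\rangle\in[0,\tfrac14].$$

Since $\mathbb E_F[h]\ge\frac14$ and $\phi(z)=z/B$ on $[0,\frac12]$, we get

$$v(\phi;\{a(p)\})=\tfrac18-\Delta\langle p,\sigma\rangle.\tag{9}$$

**The population.** For $1\le i\le m$, the *local type* $i$ has weight $1/m$ and the single action $(\delta_{y_i},\Delta\tau_i/(8B^*))$. The *price type* has weight $1$ and the single action $a(p^*)$, where

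$$p^*_i=\frac1{8m}\Big(\frac1{\tau_i}-\frac1{2B^*}\Big).$$

This vector is increasing and has entries in $[0,\frac18]$. Let $S(\sigma)$ be the weighted sum of the values $v$. The total weight is $2$, so $w_P=S/2$.

For $t\ge0$, define $\omega(t)=\min\{1/t,4\}$ and $\chi(t)=\omega(t)+t-2$. Thus $\chi(t)=(t-1)^2/t$ for $t\ge\frac14$, and $\chi(t)=2+t$ otherwise. Checking these two cases, with $x=t-1$, gives

$$\chi(t)\ge\frac{x^2}{1+|x|},\qquad|\omega(t)-1|\le3\min\{1,\sqrt{\chi(t)}\}.\tag{10}$$

The first inequality implies $|x|\le\chi(t)+\sqrt{\chi(t)}$.

**Lemma 5.** *For every $\sigma$,*

$$16m^2\big(S(\tau)-S(\sigma)\big)\ge(1-6\gamma)\sum_i\chi(t_i).$$

*If all $t_i\ge\frac14$, the left side is also at most $(1+6\gamma)\sum_i\chi(t_i)$.*

*Proof.* Consider the shortfall $y_i-v$ of local type $i$. If $t_i\ge\frac14$, it equals cost divided by slope, which is $\Delta b/(8t_i)\le\Delta$. Otherwise it is at least $\min\{\Delta,\Delta b/(8t_i)\}\ge\Delta b/2$. So the shortfall is always at least $\Delta b\,\omega(t_i)/8$, with equality when $t_i\ge\frac14$.

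For the price type, the identity $m(b-1)=\sum_i(\sigma_i-\tau_i)/(2B^*)$ gives

$$\Delta\langle p^*,\sigma-\tau\rangle=\frac{\Delta}{8m}\sum_i(t_i-b).$$

Adding the contributions,

$$16m^2\big(S(\tau)-S(\sigma)\big)\ge\sum_i\big(b\,\omega(t_i)-1+t_i-b\big)=\sum_i\chi(t_i)+(b-1)\sum_i(\omega(t_i)-1),$$

with equality if all $t_i\ge\frac14$.

Let $\bar\chi=\frac1m\sum_i\chi(t_i)$. By (10) and Jensen's inequality,

$$|b-1|\le\frac\gamma m\sum_i|x_i|\le\gamma(\bar\chi+\sqrt{\bar\chi}),\qquad\frac1m\sum_i|\omega(t_i)-1|\le3\min\{1,\sqrt{\bar\chi}\}.$$

The product of these two bounds is at most $6\gamma\bar\chi$, which proves both claims. □

*Proof of Lemma 4.* Take $m=4k\ge144$, $\gamma=\frac1{12}$ and $\eta=\ln m/(2m)$. Then $m\tau_m\ge\sqrt m/12\ge1$, as required.

Let $f$ be continuous and piecewise linear with at most $k$ kinks. Its envelope $\phi_f$ is its least nondecreasing concave majorant, so every kink of $\phi_f$ is a kink of $f$. Let $\sigma$ be obtained from $\phi_f$ by interpolation and normalization. Lemma 1 gives $W_P(f)\le S(\sigma)/2$ and $\mathrm{OPT}(P)\ge S(\tau)/2$.

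At least $k$ of the $2k$ disjoint intervals $(y_{2j-2},y_{2j})$ contain no kink. For each of them, $\sigma_{2j-1}=\sigma_{2j}$, so $t_{2j}=(1+\eta)t_{2j-1}$. Since

$$(1+\eta)(1-\eta/3)\ge1+\eta/3,\tag{11}$$

one of $|x_{2j-1}|$ and $|x_{2j}|$ is at least $\eta/3$. By (10), the corresponding value of $\chi$ is at least $\eta^2/12$. Lemma 5 now yields

$$\mathrm{OPT}(P)-W_P(f)\ \ge\ \frac{k\eta^2}{768\,m^2}=\Omega\Big(\frac{\log^2k}{k^3}\Big).\qquad\square$$

## E Proof for Theorem 2

Let $V^*$ denote the first maximum in (3). It equals the second because

$$\mathbb E_F[\min\{h,\theta\}]-c\theta=\int_0^\theta\big(F(h>t)-c\big)\,dt$$

and the integrand is nonincreasing.

Fix $\mathbf x_0$ with $h(\mathbf x_0)=0$. For a distribution $F$ and $q\in[0,1]$, let $T_q\le F$ be a submeasure of mass $q$ carrying the highest values of $h$. Put $F^q=F-T_q+q\delta_{\mathbf x_0}$. For every rule $f$,

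$$\mathbb E_{F^q}[h]=\int_0^1\big(F(h>t)-q\big)_+dt,\qquad\mathbb E_{F^q}[f]\ge\mathbb E_F[f]-\int f\,dT_q\ge\mathbb E_F[f]-q.\tag{12}$$

**Parts 1 and 2.** If $V^*>0$, a maximizer $(F,c,\theta)$ satisfies $V^*\le\min\{\theta,\mathbb E_F[h]\}$. The action then certifies $V^*$ under $\min\{1,y/\theta\}$, and Lemma 1(i) gives the lower bound.

For the upper bound, take the compact set

$$\mathcal A_a=\mathcal A\cup\{(G,0):\mathbb E_G[h]\le V^*+\delta\}.$$

Given $(F,c)\in\mathcal A$ with $c>0$, let $q=(1-\delta)\min\{c,1\}$. By (12), $(F^q,0)$ belongs to $\mathcal A_a$ and is strictly better for the agent under every rule. So he always chooses a free action. Every free action in $\mathcal A_a$ has value at most $V^*+\delta$; for the known ones this follows from (3).

**Part 3.** Let $f$ be robust optimal. It is not constant, since constant rules induce the same choices as the zero rule. Let $(F,c)$ be the agent's choice from $\mathcal A$. Then $\mathbb E_F[h]\ge V^*$, and (4) gives $\phi_f(V^*)\le\mathbb E_F[f]-c$. In particular, $c\le1$. Also $c>0$, since otherwise the action would certify $V^*$ under the zero function.

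By (3) and (12), $\mathbb E_{F^c}[h]\le V^*$. Therefore

$$\mathbb E_F[f]-\int f\,dT_c\ \le\ \mathbb E_{F^c}[f]\ \le\ \phi_f(V^*)\ \le\ \mathbb E_F[f]-c.$$

It follows that $f=1$ almost everywhere under $T_c$, so $F(f=1)\ge c>0$. A nonconstant linear rule can equal $1$ only on the relative boundary of $\operatorname{conv}\mathcal X$. Thus $f$ is not linear.

**Part 4.** Assume $V^*>0$ and let $(F,c,\theta)$ be a maximizer, so that $c<1$. We have $V^*\le\theta(1-c)$. Lemma 1(i) gives

$$V_d(h;\mathcal A)\ge\max\{0,\mathbb E_F[h]-c\}\ge\max\{0,V^*-c(1-\theta)\}.$$

The loss is at most $\min\{\theta(1-c),c(1-\theta)\}$. The product of these two numbers is at most $1/16$, so the loss is at most $1/4$. □

## F Proof and Algorithm for Theorem 3

**The algorithm.** With $\zeta,\lambda$ as in Lemma 3, choose $N=O(\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon))$ such that $3\zeta+(\lambda-1)^2/N\le\varepsilon$.

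1. Enumerate all functions $\hat\phi(y)=\min\{1,\min_{j\le6N}(\alpha_jy+\beta_j)\}$ in which $\alpha_j\in[\zeta,1/\zeta]$ and $\beta_j\in[0,1]$ are multiples of $\zeta^2/2$.
2. Compute each $w_P(\hat\phi)$ exactly from (2).
3. Return $\hat\phi\circ h$ for the best candidate.

There are $N^{O(N)}$ candidates, and each is evaluated in time polynomial in $N$ and $|I|$. This gives the stated running time.

By Lemmas 2 and 3, some $\tilde\phi\in\Phi_{6N}$ with slopes in $[\zeta,1/\zeta]$ satisfies $w_P(\tilde\phi)\ge\mathrm{OPT}(P)-\varepsilon+\zeta$. Its pieces have intercepts in $[0,1]$. Rounding their coefficients up gives a candidate with $\tilde\phi\le\hat\phi\le\tilde\phi+\zeta^2$. For $z\ge\zeta$ we then have $\hat\phi(z-\zeta)\le\tilde\phi(z)$. So an action certifying $z$ under $\tilde\phi$ certifies $z-\zeta$ under $\hat\phi$. Lemma 1(i) completes part 1.

**The reduction.** Take an instance of Gap-3SAT$(D,\delta)$ with $n$ variables and $M\le Dn$ clauses. Define the constants

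$$K=\Big\lceil\frac{D^2+1}{4\delta}\Big\rceil,\qquad D'=K+D,\qquad\gamma=\frac1{56D'^2}.$$

For each variable, add $K$ copies of the clause consisting of that variable and its negation. Call the enlarged list $\mathcal L$. Each variable occurs in at most $D'$ of its clauses.

Use the construction of Appendix D with $m=2n$ and $\eta=1/m$, taking $\mathcal X$ to be the grid. Then $\tau_i\in[\gamma/3,\gamma]$, so $m\tau_m\ge1$ for all large $n$.

For a literal $\ell$ of variable $j$, let $u_\ell=\pm(\mathbf e_{2j-1}-\mathbf e_{2j})\in\mathbb R^m$, with the sign of the literal. For a clause $C$, let $J_C$ be the union of the sets $\{2j-1,2j,2j+1\}$ over its variables. Define

$$q^C_i=\frac{|J_C\cap\{1,\dots,i\}|}{100},\qquad g^\ell_i=\frac{\gamma\,u_{\ell,i}}{600\,\tau_i}.$$

We have $|g^\ell_i|\le1/200$. For $\ell\in C$, the vector $g^\ell$ changes between consecutive coordinates only where $q^C$ rises by $1/100$. Hence $q^C-g^\ell$ is nondecreasing, and its entries lie in $[-\frac14,\frac14]$.

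For each $C\in\mathcal L$, add a type of weight $\kappa=1/(D'm^2)$ with known actions $\{a(q^C-g^\ell):\ell\in C\}$. In the price type, replace $p^*$ by $p^*-q$, where $q=\kappa\sum_Cq^C$.

This replacement is valid. Each index lies in at most $2D'$ sets $J_C$, so $q$ has increments at most $1/(50m^2)$ and entries in $[0,1/(50m)]$. The increments of $p^*$ are $\eta/(8m\tau_{i-1})\ge1/m^2$. The whole instance is rational and can be built in polynomial time.

**Its value.** Let $S'$ be the new weighted sum of the values $v$. Then $\mathrm{OPT}(P)=\max_\sigma S'(\sigma)/Z$, where $Z=2+\kappa|\mathcal L|\le3$.

Let $\mathcal D$ be the set of vectors $\sum_{C\in\mathcal L}u_{\ell(C)}$ obtained by choosing one literal from each clause. Put $\xi=\gamma/(150D'm)$. By (9), the terms involving $q^C$ cancel. Since $\langle u_\ell,t\rangle=\langle u_\ell,x\rangle$, we obtain

$$16m^2\big(S'(\sigma)-S'(\tau)\big)=2\xi\max_{d\in\mathcal D}\langle d,x\rangle-16m^2\big(S(\tau)-S(\sigma)\big).\tag{13}$$

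Let $\Gamma$ be the maximum of (13) over $\sigma$, and let $Q=\max_{d\in\mathcal D}\|d\|_2^2$. Note that $\|d\|_\infty\le D'$ on $\mathcal D$. We claim

$$(1-14\gamma)\,\xi^2Q\ \le\ \Gamma\ \le\ (1+14\gamma)\,\xi^2Q.\tag{14}$$

For the upper bound, Lemma 5 and (10) show that (13) is at most

$$\max_{d\in\mathcal D}\sum_i\Big(2\xi d_ix_i-(1-6\gamma)\frac{x_i^2}{1+|x_i|}\Big).$$

A summand can be positive only if $|x_i|/(1+|x_i|)<4\xi D'$, which forces $|x_i|\le\gamma$. Maximizing the resulting quadratic bounds each summand by $\frac{1+\gamma}{1-6\gamma}\xi^2d_i^2\le(1+14\gamma)\xi^2d_i^2$.

For the lower bound, take $x=\xi d$ with $\|d\|_2^2=Q$. Then $|x_i|\le\min\{\gamma,\eta/3\}$. By (11) the corresponding $\sigma$ is nonincreasing, and its entries lie in $[0,1]$. Also $\chi(t_i)\le x_i^2/(1-\gamma)$. Lemma 5 gives

$$\Gamma\ge\Big(2-\frac{1+6\gamma}{1-\gamma}\Big)\xi^2Q\ge(1-14\gamma)\xi^2Q.$$

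This proves (14).

**The gap.** By convexity of the norm, $Q$ is attained when the $K$ added clauses of each variable $j$ all choose the same sign $a_j\in\{\pm1\}$. Let $r_j$ be the signed number of original clauses choosing a literal of $j$, so that $|r_j|\le D$. Then

$$\tfrac12\|d\|_2^2=K^2n+2K\sum_ja_jr_j+\sum_jr_j^2.$$

For a fixed assignment $a$, the largest possible value of $\sum_ja_jr_j$ is $M$ minus twice the number of clauses that $a$ violates. Put $T=K^2n+2KM\le D'^2n$. If the formula is satisfiable, then $Q\ge2T$. If every assignment violates at least $\delta n$ clauses, then

$$Q\le2(T-4K\delta n+D^2n)\le2(T-n).$$

Since $14\gamma T\le n/4$, (14) gives $\Gamma\ge2\xi^2(T-n/4)$ in the first case and $\Gamma\le2\xi^2(T-3n/4)$ in the second. The numbers $S'(\tau)$ and $Z$ are computable in polynomial time. So the two cases put $\mathrm{OPT}(P)$ on opposite sides of a known interval of length at least

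$$\frac{\xi^2n}{48m^2}=\Omega(n^{-3}).$$

Finally, given an $\varepsilon$-optimal rule $f$ on the grid, we can compute $\phi_f$ as a planar upper hull and evaluate $w_P(\phi_f)$. By Lemma 1, this number lies in $[\mathrm{OPT}(P)-\varepsilon,\mathrm{OPT}(P)]$. A sufficiently small $\varepsilon=\Theta(n^{-3})$ therefore decides the Gap-3SAT instance. Parts 2 and 3 follow. □
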